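\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ths}{\theta^{\ast}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\clip}{\mathrm{clip}}

\title{Minimax Learning Bound for Parameter Transfer Learning\\ without Transfer Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
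We study parameter transfer learning, in which the parameter of a feature mapping is estimated from source data with error $\varepsilon$ and then used for a target task with $n$ labeled samples. Under local stability and parameter transfer learnability, Kumagai (2016) bounded the excess risk by $O(n^{-1/2}+\varepsilon+n^{1/4}\sqrt{\varepsilon})$, and later analyses of two-stage learning give bounds of the form $O(n^{-1/2}+\varepsilon)$. For a $p$-dimensional parameter, we show that the same assumptions allow the rate $n^{-1/2}+\varepsilon\min\{1,\sqrt{p/n}\}$. We then remove the learnability assumption and determine the minimax excess risk, up to universal constants, for every distribution of the permissible radius of perturbation. We also determine the minimax risks of algorithms that freeze or fine-tune the parameter, and both can be polynomially larger. As an application, we obtain a learning bound for self-taught sparse coding that permits samples with arbitrarily small margin.
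\end{abstract}

\section{Introduction}

Labeled samples for a task of interest are often scarce, while samples from a related source are plentiful. The parameter transfer approach uses the source samples to estimate the parameter $\ths$ of a feature mapping $\psi_\theta$, and uses the target samples to fit a linear predictor on the features. Self-taught learning with sparse coding \citep{raina} is a standard example. Many feature mappings are well behaved only locally: at an input $x$, the feature responds mildly to a perturbation of the parameter only within a \emph{permissible radius}, which depends on $x$.

\citet{kumagai} formalized this property as \emph{local stability}. He also assumed \emph{parameter transfer learnability}, which requires that, with probability $1-\bar\delta$, the source error $\varepsilon=\|\hth-\ths\|$ is within the permissible radius at all $n$ target inputs. His Theorem 1 bounds the excess risk, with probability $1-\delta-2\bar\delta$, by
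\begin{equation}\label{old}
O\Big(\sqrt{\log(2/\delta)/n}+\varepsilon+n^{1/4}\sqrt{\varepsilon}\Big).
\end{equation}
The last term can be removed by a standard uniform convergence argument, but three questions are then left. First, must the source error be paid in full, or can the target samples repair it? Second, what can be guaranteed without learnability? That condition fails as soon as the inputs with a small radius have probability much larger than $1/n$. Third, which algorithms are optimal?

This paper answers the three questions. The source error is multiplied by $\min\{1,\sqrt{p/n}\}$, where $p$ is the dimension of the parameter. Learnability is replaced by an explicit functional $\Phi$ of the distribution of the permissible radius. The resulting bound has a matching lower bound, with no logarithmic gap. It is attained by moving the parameter along a path and clipping the induced changes of the feature at each input. Ordinary fine-tuning, which returns a single parameter, has an additional cost of exact order $\min\{\varepsilon,p/n\}$.

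Section \ref{sec:main} states the upper and lower bounds and proves the main learning bound. Section \ref{sec:sc} treats sparse coding, and Section \ref{sec:con} concludes. The remaining proofs are in the appendices.

\subsection{Related Work}

The setting is that of \citet{kumagai}. The journal version \citep{kk} also rests on local stability and learnability. For frozen representations, \citet{maurer}, \citet{tripuraneni} and \citet{ge} give bounds in which a source term and a target term are added. In our notation, such bounds have the form $n^{-1/2}+\varepsilon$, and we do not claim that rate as new. A better dependence on a first-stage error is known under Neyman orthogonality \citep{foster}, and \citet{tinati} derive asymptotics for two-stage estimation under regularity conditions. We assume no orthogonality, differentiability or curvature.

The closest result to our product term is due to \citet{long}. They bound the generalization gap of a class with a \emph{globally} Lipschitz parameterization by $n^{-1/2}$ plus the distance from initialization times $\sqrt{p/n}$, with all trained weights counted in both factors. Here stability is local and is assumed only at the unknown $\ths$, and the linear predictor enters neither factor. The difference is essential: by Theorem \ref{thm:minimax}, no algorithm with output in the parametric class attains the product rate in general.

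Our proofs use several known ideas. We use chaining with doubly exponential nets \citep{talagrand} and hypothesis-dependent chaining penalties (cf.\ \citealp{audibert}). Truncation of the links of a chain is a classical proof device \citep{ossiander}, and \citet{gaillard} built chaining into a learning algorithm. Square roots of the probability of a discontinuity region are familiar from \citet{kim}. The lower bounds use Assouad's method \citep{tsybakov} and a second moment computation. Margin-based analyses of predictive sparse coding are due to \citet{mehta} and \citet{sulam}.

\section{Minimax Learning Bound for Parameter Transfer Learning}\label{sec:main}

\subsection{Problem Setting}

Let $\Theta$ be a subset of a normed space of dimension $p\in\{1,2,\dots,\infty\}$. For $\theta\in\Theta$, let $\psi_\theta:\cX\to\R^m$ be a measurable feature mapping with $\|\psi_\theta(x)\|_2\le R_\psi$. Let $\cW\subset\R^m$ be a closed set of vectors of norm at most $R_\cW$. The loss $\ell(y,a)$ is $L_\ell$-Lipschitz in $a\in\R$ and need not be convex.

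An estimator $\hth\in\Theta$ of a parameter $\ths\in\Theta$ is computed from $N$ source samples. Independently, we observe $n$ i.i.d.\ target samples $(x_i,y_i)\sim P$, where $\E|\ell(y,0)|<\infty$. We write $\cR(h)$ and $\hR(h)$ for the expected and empirical target risks of $h:\cX\to\R$, and $\cR(\theta,w)$, $\hR(\theta,w)$ when $h=\langle w,\psi_\theta\rangle$. Let $w^\ast$ minimize $\cR(\ths,\cdot)$ over $\cW$. As in \citet{kumagai}, the excess risk is
\[
\cE(h):=\cR(h)-\cR(\ths,w^\ast).
\]
An algorithm is \emph{proper} if it outputs $\langle w,\psi_\theta\rangle$ with $(\theta,w)\in\Theta\times\cW$, and \emph{frozen} if moreover $\theta=\hth$.

\begin{ass}[Local Stability at $\ths$]\label{ass}
There are $L_\psi>0$ and a measurable $\tau:\cX\to[0,\infty)$ such that, for all $x\in\cX$ and $\theta\in\Theta$,
\[
\|\theta-\ths\|\le\tau(x)\quad\Longrightarrow\quad\|\psi_\theta(x)-\psi_{\ths}(x)\|_2\le L_\psi\|\theta-\ths\|.
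\]
\end{ass}

The learner knows $L_\psi$, but neither $\ths$ nor the permissible radius $\tau$. Local stability in the sense of \citet{kumagai} is stronger, since it asks for a positive radius at every parameter. Parameter transfer learnability with probability $1-\bar\delta$ means that $\Pr[\|\hth-\ths\|\le\min_i\tau(x_i)]\ge1-\bar\delta$.

Unless these constants are displayed, we normalize $L_\ell=R_\cW=R_\psi=L_\psi=1$. This amounts to measuring risks in units of $L_\ell R_\cW R_\psi$ and distances in $\Theta$ in units of $R_\psi/L_\psi$. The letters $C,c$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\subsection{Learning Bound Based on the Distribution of Permissible Radii}

We sort the inputs by the precision with which $\ths$ has to be located before their features become stable.

\begin{df}[Stability Layers]
Given $r>0$, put $u_j:=r\,2^{1-2^j}$ for $j\ge0$, so that $u_0=r$, $u_1=r/2$, $u_2=r/8$, and so on. The layers are
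\[
S_j:=\{x:\ u_j\le\tau(x)<u_{j-1}\}\quad(1\le j<\infty),\qquad S_\infty:=\{x:\ \tau(x)=0\}.
\]
Let $\hq_j$ be the fraction of the target inputs that lie in $S_j$. For a nonnegative sequence $q$, define
\[
\Phi(q):=q_\infty+\sum_{j=1}^{\infty}\min\Big\{q_j,\ \sqrt{2^jp\,q_j/n}\Big\},
\]
where the minimum is read as $q_j$ if $p=\infty$.
\end{df}

Inputs with $\tau(x)\ge r$ belong to no layer and do not contribute to $\Phi$.

\begin{thm}[Learning Bound]\label{thm:main}
Let Assumption \ref{ass} hold, let $r>0$, and condition on source samples for which $\|\hth-\ths\|\le r$.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, the predictor $\widehat h$ defined by \eqref{alg} below satisfies, with probability at least $1-\delta$,
\begin{equation}\label{new}
\cE(\widehat h)\le C\left(\sqrt{\frac{\log(3/\delta)}{n}}+r\min\Big\{1,\sqrt{\frac pn}\Big\}+\Phi(\hq)\right).
\end{equation}
\item[(ii)] If $r\le1$, a proper algorithm satisfies \eqref{new} with the additional term $C\min\{r,p/n\}$.
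\end{enumerate}
\end{thm}

The number $m$ of features does not appear. Since $\Phi$ is concave, $\E\,\Phi(\hq)\le\Phi(q)$ for $q_j=P(S_j)$. For example, suppose that $P(0<\tau(x)<u)\le\kappa(u/r)^\alpha$ for $0<u\le r$, with $\alpha>0$. Then $q_j\le\kappa2^{\alpha(1-2^{j-1})}$ for finite $j$, and hence
\begin{equation}\label{poly}
\Phi(q)\le q_\infty+C_\alpha\min\big\{\kappa,\sqrt{\kappa p/n}\big\}.
\end{equation}
In contrast, if $P(\tau(x)<\varepsilon)=\kappa$, learnability holds only with probability $(1-\kappa)^n$.

Under the assumptions of \citet{kumagai}, no bound $r$ on the source error is needed. We state this case in the original units.

\begin{cor}[Learning Bound under Learnability]\label{cor:adapt}
Suppose that Assumption \ref{ass} holds and that $\hth$ satisfies parameter transfer learnability with probability $1-\bar\delta$. There is an algorithm, not given $\|\hth-\ths\|$, such that with probability at least $1-\delta-\bar\delta$,
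\[
\cE(\widehat h)\le CL_\ell R_\cW\left(R_\psi\sqrt{\frac{\log(3/\delta)}{n}}+L_\psi\|\hth-\ths\|\min\Big\{1,\sqrt{\frac pn}\Big\}\right).
\]
\end{cor}

We turn to optimality. Fix a normed space of dimension $p<\infty$, and translate it so that $\hth=0$. Fix $r\in(0,1]$ and a nonnegative sequence $q$ with $\sum_jq_j\le1$ and $q_\infty=0$. A \emph{model} is a choice of $\Theta\ni0$, $\cX$, $\psi$, $\cW$ and $\ell$ with normalized constants. Define
\[
\fM:=\sup_{\text{model}}\ \inf_{\text{algorithm}}\ \sup_{\ths,\tau,P}\ \E\,\cE(\widehat h),
\]
where the last supremum is subject to Assumption \ref{ass}, $\|\ths\|\le r$, and $P(S_j)\le q_j$ for all $j$. Algorithms may be randomized. Restricting them gives $\fM_{\rm proper}$ and $\fM_{\rm frozen}$.

\begin{thm}[Minimax Risk]\label{thm:minimax}
For all $n,p,r,q$ as above,
\begin{align}
\fM&\asymp n^{-1/2}+r\min\{1,\sqrt{p/n}\}+\Phi(q),\label{m1}\\
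\fM_{\rm proper}&\asymp n^{-1/2}+r\min\{1,\sqrt{p/n}\}+\Phi(q)+\min\{r,p/n\},\label{m2}\\
\fM_{\rm frozen}&\asymp n^{-1/2}+r+\textstyle\sum_jq_j.\label{m3}
\end{align}
The lower bound in \eqref{m2} is for the Euclidean norm, and all other bounds hold for every norm. The lower bounds use only the absolute loss, $m=1$, and mappings that are locally stable at every parameter.
\end{thm}

For instance, take $p=n^{2/3}$, $r=n^{-1/3}$ and $q=0$, so that learnability holds with probability one. The bound \eqref{old} diverges at $\varepsilon=r$. The best frozen and proper algorithms have excess risk of order $n^{-1/3}$, whereas \eqref{new} is of order $n^{-1/2}$.

We can also compare the numbers of source samples that guarantee the rate $n^{-1/2}$. If $\varepsilon\asymp\sqrt{p/N}$ and learnability holds, then \eqref{old} needs $N\gtrsim pn^3$, an additive bound needs $N\gtrsim pn$, and Corollary \ref{cor:adapt} needs $N\gtrsim p\min\{p,n\}$. Access to the raw source samples does not improve this rate.

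\begin{prop}[Gaussian Source]\label{prop:gauss}
Let the source samples be $N$ independent draws from $\mathcal N(\ths,I_p)$. For all $n,N,p$, there is a model, with $\Theta$ in the Euclidean unit ball and $\psi_\theta(x)$ globally $1$-Lipschitz in $\theta$, in which every algorithm using both samples has worst-case expected excess risk at least
\[
c\Big(n^{-1/2}+\min\{1,\sqrt{p/N}\}\min\{1,\sqrt{p/n}\}\Big).
\]
\end{prop}

\subsection{Proof of Learning Bound}\label{sec:proof}

Here we prove Theorem \ref{thm:main}(i) and Corollary \ref{cor:adapt}. We replace $\ell(y,a)$ by $\ell(y,a)-\ell(y,0)$. This changes no excess risk or minimizer, and gives $|\ell(y,a)|\le1$ for $|a|\le1$. For $f:\cX\to\R^m$, write $\|f\|_n^2=\frac1n\sum_i\|f(x_i)\|_2^2$ and $\|f\|_P^2=\E\|f(x)\|_2^2$.

Put $H_j:=2^jp$ and $g:=r\min\{1,\sqrt{p/n}\}$. Let $K$ be the largest $j\ge1$ with $H_j\le n$, or $K=0$ if there is none. We have $u_{j+1}\le u_j/2$, so $u_j\le r2^{-j}$. Together with $H_{K+1}>n$, this gives
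\begin{equation}\label{geo}
u_K\le2g,\qquad\sum_{j=1}^K\sqrt{H_j/n}\;u_{j-1}\le5g,\qquad\sum_{j=1}^{l}\sqrt{H_j}\le4\sqrt{H_l}.
\end{equation}

\paragraph{The algorithm.}
Let $T_0=\{\hth\}$. For $1\le j\le K$, let $T_j$ be a maximal subset of $\{\theta\in\Theta:\|\theta-\hth\|\le r\}$ that contains $\hth$ and has pairwise distances greater than $u_j$. Comparing volumes gives $|T_j|\le(1+2r/u_j)^p\le e^{H_j}$.

A \emph{path} is a tuple $\pi=(J;t_0,\dots,t_K)$ with $0\le J\le K$, $t_j\in T_j$, and $\|t_l-t_j\|\le2u_j$ for $l>j$. Let $\clip_s$ be the projection onto the centered Euclidean ball of radius $s$. Define
\[
\phi_j(x):=\begin{cases}\psi_{t_j}(x),&j\le J,\\[2pt]\phi_{j-1}(x)+\clip_{4u_{j-1}}\big(\psi_{t_j}(x)-\phi_{j-1}(x)\big),&j>J,\end{cases}
\]
and put $\phi_\pi:=\phi_K$. Thus the first $J$ steps may change the feature freely, while later steps may change it only by about as much as stability would allow. Each $\phi_j(x)$ is a convex combination of features, so $\|\phi_j(x)\|_2\le1$. We call $\Delta_j:=\phi_j-\phi_{j-1}$ the \emph{link} of level $j$, and set
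\[
\pen(\pi):=\sum_{j=1}^{J}\left(\sqrt{\frac{H_j}{n}}\,\|\Delta_j\|_n+\frac{H_j}{n}\right).
\]
Write $\cR(\pi,w)$ and $\hR(\pi,w)$ for the risks of $\langle w,\phi_\pi\rangle$. The next lemma, proved in Appendix \ref{app:lem}, uses no assumption on $\ths$.

\begin{lem}\label{lem:ucb}
There is a universal constant $C_0$ such that, with probability at least $1-2\delta/3$, all paths $\pi$ and all $w\in\cW$ satisfy
\[
\cR(\pi,w)\le\hR(\pi,w)+C_0\Big(\pen(\pi)+g+\sqrt{\log(3/\delta)/n}\Big).
\]
\end{lem}

The algorithm outputs
\begin{equation}\label{alg}
\widehat h:=\langle\widehat w,\phi_{\widehat\pi}\rangle,\qquad(\widehat\pi,\widehat w)\in\mathop{\rm argmin}_{\pi,\ w\in\cW}\ \hR(\pi,w)+C_0\,\pen(\pi).
\end{equation}

\paragraph{A comparison path.}
Let $t_j$ be a point of $T_j$ nearest to $\ths$. Then
\begin{equation}\label{near}
\|t_j-\ths\|\le\min\{u_j,\|\hth-\ths\|\},
\end{equation}
so $\pi_J:=(J;t_0,\dots,t_K)$ is a path for every $0\le J\le K$. Let $Q_j:=\sum_{j<l\le\infty}\hq_l$, which is the fraction of inputs with $\tau(x_i)<u_j$. If $\tau(x)\ge u_j$, Assumption \ref{ass} gives
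\begin{equation}\label{stab}
\|\psi_{t_l}(x)-\psi_{\ths}(x)\|_2\le u_l\qquad(j\le l\le K).
\end{equation}
If $\tau(x)\ge u_J$, induction with \eqref{stab} shows that no clipping takes place at $x$. Then $\phi_{\pi_J}(x)=\psi_{t_K}(x)$, which is within $u_K$ of $\psi_{\ths}(x)$. At other inputs the distance is at most $2$. Therefore
\begin{equation}\label{fit}
\hR(\pi_J,w^\ast)\le\hR(\ths,w^\ast)+2g+2Q_J.
\end{equation}
Also, \eqref{stab} gives $\|\Delta_j\|_n\le2u_{j-1}+2\sqrt{Q_{j-1}}$ for $1\le j\le J$. Thus $\pen(\pi_0)=0$ and, for $J\ge1$,
\begin{equation}\label{pen}
\pen(\pi_J)\le10g+2\sum_{j=1}^J\sqrt{H_jQ_{j-1}/n}+2H_J/n.
\end{equation}

\paragraph{Choice of $J$.}
Write $\Phi=\Phi(\hq)$. Let $J$ be the largest finite $j\ge1$ with $\hq_j\ge H_j/n$, or $J=0$ if there is none. Since $\hq_j\le1$, we have $J\le K$. For $j>J$, the $j$-th term of $\Phi$ equals $\hq_j$. If $J\ge1$, the $J$-th term is at least $H_J/n$. Hence
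\begin{equation}\label{choice}
Q_J\le\Phi,\qquad\text{and}\qquad H_J/n\le\Phi\quad\text{if }J\ge1.
\end{equation}
For every $l$, the quantity $\sqrt{H_l\hq_l/n}$ is at most the $l$-th term of $\Phi$ plus $H_l/n$. For $J\ge1$, we combine this with $\sqrt{Q_{j-1}}\le\sum_{l=j}^J\sqrt{\hq_l}+\sqrt{Q_J}$, \eqref{geo} and \eqref{choice} to get
\begin{equation}\label{sum}
\sum_{j=1}^J\sqrt{\frac{H_jQ_{j-1}}{n}}\le4\sum_{l=1}^J\sqrt{\frac{H_l\hq_l}{n}}+4\sqrt{\frac{H_JQ_J}{n}}\le4(\Phi+2\Phi)+4\Phi=16\Phi.
\end{equation}
By \eqref{fit}--\eqref{sum}, the minimum in \eqref{alg} is at most $\hR(\ths,w^\ast)+C(g+\Phi)$ for every sample. By Hoeffding's inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{hoef}
\hR(\ths,w^\ast)\le\cR(\ths,w^\ast)+\sqrt{2\log(3/\delta)/n}.
\end{equation}
Applying Lemma \ref{lem:ucb} to $(\widehat\pi,\widehat w)$ now proves \eqref{new}.\qed

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
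For each integer $a\ge0$, construct the paths with $r=r_a:=2^a/\sqrt{\min\{p,n\}}$, for which $g=2^a/\sqrt n$. Minimize
\[
\hR(\pi,w)+C_0\,\pen(\pi)+2C_02^a/\sqrt n
\]
over $a$, $\pi$ and $w$. The minimum is attained because the last term tends to infinity with $a$. Apply Lemma \ref{lem:ucb} for each $a$ with $2^{-a-1}\delta$ in place of $\delta$, and note that $\sqrt{(a+1)\log2}\le2^a$. With probability at least $1-2\delta/3$, the risk of the output is at most the minimum plus $C_0\sqrt{\log(3/\delta)/n}$.

Let $\varepsilon=\|\hth-\ths\|$, and take the least $a$ with $r_a\ge\varepsilon$. Then $2^a\le1+2\varepsilon\sqrt{\min\{p,n\}}$. On the learnability event, \eqref{near} gives $\|t_l-\ths\|\le\varepsilon\le\tau(x_i)$ for all $l$ and $i$. So \eqref{stab} holds with $j=0$ at every $x_i$, and $\hR(\pi_0,w^\ast)\le\hR(\ths,w^\ast)+2g$. Since $\pen(\pi_0)=0$, the claim follows from \eqref{hoef} after restoring the units.
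\end{proof}

\section{Stability and Learning Bound in Sparse Coding}\label{sec:sc}

We apply Theorem \ref{thm:main} to self-taught learning. Now $\Theta$ is the set of dictionaries $D=[d_1,\dots,d_m]\in\R^{d\times m}$ with unit columns. The norm $\|\cdot\|_{1,2}$ is the largest Euclidean norm of a column, and $p=dm$. Inputs satisfy $\|x\|_2\le R$. This section uses the original units.

\subsection{Local Stability of Sparse Codes}

For $\lambda>0$, let $\varphi_D(x)$ be the minimizer of $\frac12\|x-Dz\|_2^2+\lambda\|z\|_1$, taking the one of least Euclidean norm if there are several. For $1\le k<m$, the $k$-margin of \citet{mehta} is
\[
\cM_k(D,x):=\max_{|I|=k}\ \min_{j\notin I}\ \big(\lambda-|\langle d_j,x-D\varphi_D(x)\rangle|\big)\ \ge0 .
\]
The dictionary is $\mu$-incoherent if $|\langle d_i,d_j\rangle|\le\mu/\sqrt d$ for $i\ne j$.

\begin{prop}[Stability of Sparse Codes]\label{prop:sc}
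Let $D$ be $\mu$-incoherent with $\mu k/\sqrt d\le1/2$. For every dictionary $\tilde D$,
\[
\|\tilde D-D\|_{1,2}\le\frac1{\sqrt k}\min\Big\{\frac15,\frac{\cM_k(D,x)}{7R}\Big\}\quad\Longrightarrow\quad\|\varphi_{\tilde D}(x)-\varphi_D(x)\|_2\le7\sqrt kR\,\|\tilde D-D\|_{1,2}.
\]
\end{prop}

This radius is linear in the margin, whereas the radius in Theorem 2 of \citet{kumagai} is proportional to $\lambda\cM_k^2$. The proof is in Appendix \ref{app:sc}.

\subsection{Self-Taught Learning with Small Margins}

Let $\psi_D:=\clip_{2R}\circ\varphi_D$, so that all features are bounded. For $D$ as in Proposition \ref{prop:sc}, the clipping is inactive at every input of positive margin, by Appendix \ref{app:sc}.

\begin{cor}
Let $D^\ast$ be $\mu$-incoherent with $\mu k/\sqrt d\le1/2$, and condition on $\|\widehat D-D^\ast\|_{1,2}\le\eta\le1/(5\sqrt k)$. Suppose that $P(\cM_k(D^\ast,x)=0)\le\delta_0$, and that $P(0<\cM_k(D^\ast,x)<s)\le As^\alpha$ for all $s>0$, where $A,\alpha>0$. Put $\kappa:=A(7\sqrt kR\eta)^\alpha$. Then algorithm \eqref{alg}, run with radius $\eta$, satisfies
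\[
\E\,\cE(\widehat h)\le C_\alpha L_\ell R_\cW R\left(\frac1{\sqrt n}+\delta_0+\sqrt k\,\eta\min\Big\{1,\sqrt{\frac{dm}n}\Big\}+\min\Big\{\kappa,\sqrt{\frac{\kappa dm}n}\Big\}\right).
\]
\end{cor}

\begin{proof}
Projection onto a ball is $1$-Lipschitz. Hence Assumption \ref{ass} holds with $R_\psi=2R$, $L_\psi=7\sqrt kR$ and the radius $\tau$ of Proposition \ref{prop:sc}. For $0<u\le\eta$, we have $P(0<\tau(x)<u)\le\kappa(u/\eta)^\alpha$. Integrate the tail bound \eqref{new} and use \eqref{poly}.
\end{proof}

\section{Conclusion}\label{sec:con}

We determined the minimax excess risk of parameter transfer learning under local stability, in terms of the source accuracy and the distribution of the permissible radius. Learnability is not needed, and neither freezing nor fine-tuning the parameter is optimal in general. The gain over additive bounds appears when $n$ exceeds $p$. For $n\le p$, Theorem \ref{thm:minimax} shows that no gain is possible in the worst case. Our results are statistical: the algorithms search over nets of size exponential in $p$, and the constants are not optimized. Efficient algorithms with these rates for particular feature mappings remain to be found.

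{\small
\begin{thebibliography}{99}
\bibitem[Audibert and Bousquet(2007)]{audibert} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 8, 2007.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Foster and Syrgkanis(2023)]{foster} D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Gaillard and Gerchinovitz(2015)]{gaillard} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem[Ge et al.(2023)]{ge} J. Ge, S. Tang, J. Fan and C. Jin. On the provable advantage of unsupervised pretraining. arXiv:2303.01566, 2023.
\bibitem[Kim and Pollard(1990)]{kim} J. Kim and D. Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Kumagai(2016)]{kumagai} W. Kumagai. Learning bound for parameter transfer learning. \emph{NIPS}, 2016.
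\bibitem[Kumagai and Kanamori(2019)]{kk} W. Kumagai and T. Kanamori. Risk bound of transfer learning using parametric feature mapping and its application to sparse coding. \emph{Machine Learning}, 108, 2019.
\bibitem[Long and Sedghi(2020)]{long} P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. \emph{ICLR}, 2020.
\bibitem[Maurer et al.(2016)]{maurer} A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 17, 2016.
\bibitem[Mehta and Gray(2013)]{mehta} N. A. Mehta and A. G. Gray. Sparsity-based generalization bounds for predictive sparse coding. \emph{ICML}, 2013.
\bibitem[Ossiander(1987)]{ossiander} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15, 1987.
\bibitem[Raina et al.(2007)]{raina} R. Raina, A. Battle, H. Lee, B. Packer and A. Y. Ng. Self-taught learning: transfer learning from unlabeled data. \emph{ICML}, 2007.
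\bibitem[Sulam et al.(2020)]{sulam} J. Sulam, R. Muthukumar and R. Arora. Adversarial robustness of supervised sparse coding. \emph{NeurIPS}, 2020.
\bibitem[Talagrand(2014)]{talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem[Tinati and Tu(2026)]{tinati} M. Tinati and S. Tu. On the asymptotics of self-supervised pre-training: two-stage M-estimation and representation symmetry. arXiv:2603.27631, 2026.
\bibitem[Tripuraneni et al.(2020)]{tripuraneni} N. Tripuraneni, M. I. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. \emph{NeurIPS}, 2020.
\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wainwright(2009)]{wainwright} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55, 2009.
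\end{thebibliography}
}

\appendix

\section{Appendix: Proof of Lemma \ref{lem:ucb}}\label{app:lem}

We use the standard symmetrization, contraction and bounded differences inequalities \citep{blm}. Let $P_n$ be the empirical measure. For $f$ with values in $[0,1]$, we have $\E e^{f}\le e^{2Pf}$ and $\E e^{-f}\le e^{-Pf/2}$. By Markov's inequality, each of
\begin{equation}\label{chern}
P_nf\le2Pf+2s/n,\qquad Pf\le2P_nf+2s/n
\end{equation}
fails with probability at most $e^{-s}$.

\paragraph{Empirical and expected penalties.}
A link of level $j$ is determined by $\min\{J,j\}$ and $t_1,\dots,t_j$. So there are at most $(j+1)e^{2H_j}\le e^{3H_j}$ such links. Let $V$ be the least $s\ge0$ such that every link $\Delta$, of every level $1\le j\le K$, satisfies
\[
\|\Delta\|_n^2\le2\|\Delta\|_P^2+8(4H_j+s)/n
\]
and the same inequality with the two norms exchanged. Applying \eqref{chern} to $\|\Delta(x)\|_2^2/4$ gives $\Pr[V>s]\le2\sum_je^{-H_j-s}\le e^{-s}$, since $H_j\ge2^j$.

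Define $\pen_P$ like $\pen$, with $\|\cdot\|_P$ in place of $\|\cdot\|_n$. Since $\sum_{j=1}^K\sqrt{H_j/n}\le4$, all paths satisfy
\begin{equation}\label{compare}
\pen(\pi)\le7\pen_P(\pi)+12\sqrt{V/n},\qquad\pen_P(\pi)\le7\pen(\pi)+12\sqrt{V/n}.
\end{equation}

\paragraph{Chaining.}
Let $\sigma_i$ be independent uniform signs, and put $Z(f):=\|n^{-1/2}\sum_i\sigma_if(x_i)\|_2$. Given the inputs, $\E_\sigma Z(f)\le\|f\|_n$, and bounded differences gives $\Pr_\sigma[Z(f)>(1+s)\|f\|_n]\le e^{-s^2/2}$. Let $U$ be the maximum of $Z(\Delta)/(\sqrt{H_j}\|\Delta\|_n)$ over all $j$ and all links of level $j$, with $0/0$ and an empty maximum read as $0$. For $s\ge0$,
\[
\Pr\nolimits_\sigma[U>4+s]\le\sum_{j=1}^Ke^{3H_j-H_j(3+s)^2/2}\le e^{-s^2},
\]
so $\E_\sigma U\le5$. Links of level $j>J$ have norm at most $4u_{j-1}$ at every input. By \eqref{geo}, every path therefore satisfies
\[
\frac{Z(\phi_\pi)}{\sqrt n}\le\frac{Z(\psi_{\hth})}{\sqrt n}+U\sum_{j=1}^K\sqrt{\frac{H_j}n}\|\Delta_j\|_n\le\frac{Z(\psi_{\hth})}{\sqrt n}+U\big(\pen(\pi)+20g\big).
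\]
For an integer $l\ge1$, let $\Pi_l:=\{\pi:\pen_P(\pi)\le l/\sqrt n\}$. This set does not depend on the target samples. Symmetrization, contraction, \eqref{compare} and $\E\sqrt V\le1$ give
\[
\E\sup_{\pi\in\Pi_l,\,w\in\cW}\big(\cR(\pi,w)-\hR(\pi,w)\big)\le2\,\E\max_{\pi\in\Pi_l}\frac{Z(\phi_\pi)}{\sqrt n}\le C\Big(\frac l{\sqrt n}+g\Big).
\]

\paragraph{Union bound.}
By bounded differences, the supremum exceeds its mean by more than $\sqrt{2\log(3\cdot2^l/\delta)/n}$ with probability at most $2^{-l}\delta/3$. Every path lies in some $\Pi_l$ with $l\le1+\sqrt n\,\pen_P(\pi)$. Hence, with probability at least $1-\delta/3$, all $\pi$ and $w$ satisfy
\[
\cR(\pi,w)-\hR(\pi,w)\le C\Big(\pen_P(\pi)+g+\sqrt{\log(3/\delta)/n}\Big).
\]
Finally, $V\le\log(3/\delta)$ with probability at least $1-\delta/3$, and \eqref{compare} completes the proof.\qed

\section{Appendix: Proof of Learning Bound for Proper Algorithms}

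We prove Theorem \ref{thm:main}(ii) by rounding a path to a single parameter. We may assume $\log(1/\delta)\le n$, because the excess risk is at most $2$.

For a path with $J=0$, put $\theta(\pi):=\hth$ and $\omega(\pi):=8r$. Summing the clipping radii gives $\|\psi_{\theta(\pi)}(x)-\phi_\pi(x)\|_2\le\omega(\pi)$ for all $x$.

For a path with $J\ge1$, put $\theta(\pi):=t_K$. For $j\ge1$ and $t\in T_j$, define
\[
B_j(t):=\Big\{x:\ \|\psi_{t'}(x)-\psi_t(x)\|_2>4u_j\ \text{ for some }t'\in\textstyle\bigcup_lT_l\text{ with }\|t'-t\|\le2u_j\Big\},
\]
and set
\[
\omega(\pi):=48\sum_{j=J}^K4^{J-j}\big(P_n(B_j(t_j))+2H_j/n\big).
\]
Given $x$, let $j$ be the first index in $\{J,\dots,K\}$ with $x\in B_j(t_j)$. If there is none, no clipping occurs at $x$, and $\phi_\pi(x)=\psi_{t_K}(x)$. If $j=J$, these two vectors differ by at most $2$. If $j>J$, then $\phi_{j-1}(x)=\psi_{t_{j-1}}(x)$ and $x\notin B_{j-1}(t_{j-1})$, so
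\[
\|\psi_{t_K}(x)-\phi_\pi(x)\|_2\le\|\psi_{t_K}(x)-\psi_{t_{j-1}}(x)\|_2+\sum_{l=j}^K4u_{l-1}\le12u_{j-1}.
\]
Since $r\le1$ and $j>J\ge1$, we have $u_{j-1}\le8\cdot4^{-j}\le2\cdot4^{J-j}$. In all cases,
\[
\|\psi_{t_K}(x)-\phi_\pi(x)\|_2\le24\sum_{j=J}^K4^{J-j}\,\mathbf 1\{x\in B_j(t_j)\}.
\]
Apply the second inequality in \eqref{chern} to the indicator of every $B_j(t)$, with $s=2H_j+\log(1/\delta)$. Since $|T_j|\le e^{H_j}$, with probability at least $1-\delta$ all paths and all $w$ satisfy
\begin{equation}\label{round}
\cR(\theta(\pi),w)\le\cR(\pi,w)+\omega(\pi)+64\log(1/\delta)/n.
\end{equation}

The proper algorithm minimizes $\hR(\pi,w)+C_0\pen(\pi)+\omega(\pi)$ and outputs $(\theta(\widehat\pi),\widehat w)$. By Lemma \ref{lem:ucb}, \eqref{fit}, \eqref{hoef} and \eqref{round}, with probability at least $1-2\delta$ its excess risk is at most
\[
C\Big(\sqrt{\log(3/\delta)/n}+g+\min_{0\le l\le K}F_l\Big),\qquad F_l:=Q_l+\pen(\pi_l)+\omega(\pi_l).
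\]
Let $J$ now be the index chosen in Section \ref{sec:proof}. By \eqref{choice} and $H_0=p$, we have $H_{J+2}/n\le4(\Phi+p/n)$.

Suppose that $J+2\le K$. For $j\ge J+2$, we have $3u_j\le u_J$. Any $t'$ within $2u_j$ of $t_j$ is within $3u_j$ of $\ths$. So Assumption \ref{ass} shows that no $x$ with $\tau(x)\ge u_J$ lies in $B_j(t_j)$. Hence $P_n(B_j(t_j))\le Q_J$, and $\omega(\pi_{J+2})\le C(Q_J+H_{J+2}/n)$. In \eqref{pen} for $\pi_{J+2}$, the last two summands are each at most $\sqrt{H_{J+2}Q_J/n}$, and the others are bounded by \eqref{sum}. Thus $F_{J+2}\le C(g+\Phi+p/n)$.

If instead $J+2>K$, then $H_{J+2}>n$ and $\Phi+p/n>1/4$, so the trivial bound $2$ suffices. In both cases, \eqref{new} holds with the additional term $Cp/n$.

If $J\ge1$, this term is absorbed, because $p/n\le\Phi$ by \eqref{choice}. If $J=0$, we may alternatively use $F_0\le\Phi+8r$. The additional term is therefore at most $C\min\{r,p/n\}$. Replacing $\delta$ by $\delta/2$ finishes the proof.\qed

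\section{Appendix: Proof of Minimax Bounds}

The upper bounds in \eqref{m1} and \eqref{m2} follow by integrating the tail bounds of Theorem \ref{thm:main}, because $\Phi$ is concave and nondecreasing. For \eqref{m3}, run \eqref{alg} with $p=\infty$. Then $K=0$, the algorithm is frozen, and $\Phi(q)=\sum_jq_j$.

For the lower bounds, it suffices to obtain each term in some model. We always take $m=1$, $\cW=[-1,1]$ and $\ell(y,a)=|y-a|$. We use the following consequence of comparing volumes: a centered ball of radius $s$ contains at least $(s/u)^p$ points, one of which is $0$, with pairwise distances greater than $u$.

\begin{lem}[Assouad's Bound]\label{lem:assouad}
Let $b\in(0,1]$, and let the inputs $1,\dots,M$ have probabilities $\nu_1,\dots,\nu_M$. Put the remaining mass on an input $0$ with label $0$. For $a\in\{\pm1\}^M$, let the label at input $i$ take the values $\pm b$ with mean $b\beta_ia_i$, where $\beta_i=\frac14\min\{1,(n\nu_i)^{-1/2}\}$. Let $h_a(i)=ba_i$ and $h_a(0)=0$. For every algorithm there is an $a$ with
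\[
\E\,\cR(\widehat h)-\cR(h_a)\ge\frac b8\sum_{i=1}^M\min\big\{\nu_i,\sqrt{\nu_i/n}\big\}.
\]
\end{lem}

\begin{proof}
Clipping predictions to $[-b,b]$ does not increase the loss. After clipping, input $i$ contributes $\nu_i\beta_i(b-a_i\widehat h(i))$ to the difference of risks, and input $0$ contributes a nonnegative amount. Two sample laws that differ only in $a_i$ have Kullback--Leibler divergence
\[
n\nu_i\beta_i\log\frac{1+\beta_i}{1-\beta_i}\le3n\nu_i\beta_i^2\le\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $a$, it follows that $\E[a_i\widehat h(i)]\le b/2$. Summing over $i$ proves the claim.
\end{proof}

\paragraph{The term $n^{-1/2}$.}
Take $\Theta=\{0\}$, $\cX=\{1\}$, $\psi\equiv1$ and $\tau\equiv r$. Apply Lemma \ref{lem:assouad} with $M=b=\nu_1=1$. The weight $w=a$ realizes $h_a$, so $\fM\ge1/(8\sqrt n)$.

\paragraph{The product term.}
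Let $\Theta\ni0$ consist of $2^p$ points in the ball of radius $r$ with pairwise distances greater than $r/2$. Fix a bijection $a:\Theta\to\{\pm1\}^p$. On $\cX=\{1,\dots,p\}$, put $\psi_\theta(i)=ra_i(\theta)/4$. This mapping is $1$-Lipschitz in $\theta$, so we may take $\tau\equiv r$. Lemma \ref{lem:assouad} with $b=r/4$ and $\nu_i=1/p$ gives $\fM\ge\frac r{32}\min\{1,\sqrt{p/n}\}$.

\paragraph{The term $\Phi(q)$.}
Fix an integer $L\ge3$. For $3\le j\le L$, put $M_j:=2^{j-3}p$. We have
\[
\Big(\frac{u_{j-1}}{6u_j}\Big)^p=\Big(\frac{2^{2^{j-1}}}{6}\Big)^p\ge2^{M_j}.
\]
So the ball of radius $u_{j-1}/2$ contains a set $V_j\ni0$ of $2^{M_j}$ points with pairwise distances greater than $3u_j$. Fix bijections $a^j:V_j\to\{\pm1\}^{M_j}$, and let
\[
\Theta:=\{v_3+\dots+v_L:\ v_j\in V_j\}.
\]
Since $\sum_{l>j}u_{l-1}/2\le u_j$, the set $\Theta$ lies in the ball of radius $r$. Moreover, two sums whose summands first differ at index $j$ are at distance greater than $3u_j-2u_j=u_j$. Hence the representation is unique, and $\|\theta-\theta'\|\le u_j$ forces $v_l=v'_l$ for all $l\le j$.

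Let $\cX$ consist of $0$ and the pairs $(j,i)$ with $3\le j\le L$ and $1\le i\le M_j$. Put $\psi_\theta(0)=0$ and $\psi_\theta(j,i)=a^j_i(v_j)$. This mapping is locally stable at every parameter, with radius $r$ at $0$ and radius $u_j$ at $(j,i)$. Give $(j,i)$ probability $q_j/M_j$, so that $P(S_j)=q_j$. Lemma \ref{lem:assouad} with $b=1$ gives
\[
\fM\ge\frac18\sum_{j=3}^L\min\Big\{q_j,\sqrt{2^{j-3}p\,q_j/n}\Big\},
\]
and we let $L\to\infty$.

For a single $j\in\{1,2\}$, use the set $\Theta$ and the bijection $a$ from the product term. Put $\psi_\theta(i)=a_i(\theta)$, with radius $u_j\le r/2$ and probability $q_j/p$ at each $i\in\{1,\dots,p\}$, and treat the input $0$ as above. This gives $\fM\ge\frac18\min\{q_j,\sqrt{pq_j/n}\}$. Together, these bounds give $\fM\ge c\,\Phi(q)$, which completes \eqref{m1}.

\paragraph{Proper algorithms.}
Let the norm be Euclidean, and put $M:=\max\{1,\lfloor p/8\rfloor\}\ge p/16$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of $\{\pm1\}^p$. Greedy selection, or an antipodal pair if $M=1$, gives $2^M$ sign vectors with pairwise Hamming distances greater than $p/4$. Scaling by $r/\sqrt p$ gives points $\theta_a$, $a\in\{\pm1\}^M$, of norm $r$ and with pairwise distances greater than $r$.

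Let $\Theta$ consist of these points and $0$, and let $\cX=\{0\}\cup(\{1,\dots,M\}\times\{\pm1\})$. Define
\[
\psi_0\equiv0,\qquad\psi_{\theta_a}(0)=r,\qquad\psi_{\theta_a}(i,s)=\mathbf 1\{s\ne a_i\}.
\]
The radius $r/2$ is permissible at every parameter and input. The only other parameter within distance $r$ of $\theta_a$ is $0$. So the radius $r$ is permissible for $\theta_a$ at the inputs $0$ and $(i,a_i)$.

Put $\gamma:=\min\{1/2,M/(2n)\}$. For $\ths=\theta_a$, give mass $1-\gamma$ to $0$ and mass $\gamma/M$ to each $(i,a_i)$, and let $y=\psi_{\theta_a}(x)$. Then all layers have probability zero, and $\cR(\ths,w^\ast)=0$.

Draw $a$ uniformly, and let $\xi$ be the fraction of indices $i$ that do not occur in the sample. Then $\E\xi\ge1-n\gamma/M\ge1/2$. Condition on the sample and on the output $(\theta,w)$. The signs $a_i$ at the unseen indices remain uniform. If $\theta=0$ or $|w|\le1/2$, the input $0$ alone contributes at least $r/4$ to the risk. Otherwise $\theta=\theta_{a'}$ for some $a'$, and the risk is at least $\frac{\gamma}{2M}|\{i:a'_i\ne a_i\}|$. This has conditional mean at least $\gamma\xi/4$. Hence
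\[
\fM_{\rm proper}\ge\min\{r,\gamma\}/8\ge c\min\{r,p/n\}.
\]
Since also $\fM_{\rm proper}\ge\fM$, this proves \eqref{m2}.

\paragraph{Frozen algorithms.}
Take $\Theta=\{0,\ths\}$ with $\|\ths\|=r$, and $\cX=\{0,1,2,\dots\}$. Put $\psi_0\equiv0$, $\psi_{\ths}(0)=r$, and $\psi_{\ths}(j)=1$ for $j\ge1$. The radius $u_j$ is permissible at each input $j\ge0$. Give mass $q_j$ to each $j\ge1$ and the rest to $0$, and let $y=\psi_{\ths}(x)$. With $Q=\sum_jq_j$, every frozen predictor has excess risk $Q+(1-Q)r\ge(Q+r)/2$. Together with $\fM_{\rm frozen}\ge\fM$, this proves \eqref{m3}.\qed

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Put $r=\min\{1,\sqrt{p/(4N)}\}$ and $\beta=\frac12\min\{1,\sqrt{p/n}\}$. Take $\Theta$ as for the product term. Let $x=(x_\theta)_{\theta\in\Theta}$ be uniform on $\{\pm1\}^\Theta$, and put $\psi_\theta(x)=rx_\theta/4$, which is $1$-Lipschitz in $\theta$. Let $y\in\{\pm1\}$ have conditional mean $\beta x_{\ths}$.

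We may assume that $|\widehat h|\le1$. Then $\cR(\widehat h)=1-\beta\,\E_x[\widehat h(x)x_{\ths}]$, while $\cR(\ths,w^\ast)=1-\beta r/4$. Let $\E_0$ refer to standard Gaussian source samples and to target labels that are independent uniform signs. Let $\Lambda_\theta$ be the likelihood ratio of all the data under $\ths=\theta$ with respect to this law. Then
\[
\E_0\Lambda_\theta^2=e^{N\|\theta\|^2}(1+\beta^2)^n\le e^{p/2}.
\]
The functions $x\mapsto x_\theta$ are orthonormal. For uniform $\ths$, the Cauchy--Schwarz inequality therefore gives
\[
\beta\,\E\,\E_x[\widehat h(x)x_{\ths}]=\beta\,\E_0\E_x\Big[\widehat h(x)\,2^{-p}\sum_\theta\Lambda_\theta x_\theta\Big]\le\beta\big(2^{-p}e^{p/2}\big)^{1/2}\le\frac1{\sqrt n},
\]
where the last step uses $p(\sqrt e/2)^p\le4$. So the worst-case expected excess risk in this model is at least $\beta r/4-n^{-1/2}$.

In the model with $\Theta=\{0\}$ and $\psi\equiv1$, the source samples carry no information, and the lower bound $1/(8\sqrt n)$ still holds. The larger of these two bounds is at least $c(n^{-1/2}+\beta r)$.
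\end{proof}

\section{Appendix: Proof of Stability of Sparse Codes}\label{app:sc}

We use the primal--dual witness method \citep{wainwright}. If $\cM:=\cM_k(D,x)=0$, the hypothesis forces $\tilde D=D$. So let $\cM>0$, and let $I$ attain the maximum in the definition of the margin. By the Lasso optimality conditions, $\varphi_D(x)$ is supported on $I$.

Let $z$ be the restriction of $\varphi_D(x)$ to $I$. Let $G$ and $\tilde G$ be the submatrices of $D$ and $\tilde D$ with columns in $I$, and put $v=x-Gz$. Optimality gives $\langle v,Gz\rangle=\lambda\|z\|_1\ge0$, so $\|v\|_2\le R$ and $\|Gz\|_2\le R$. By Gershgorin's theorem, the least singular value of $G$ is at least $1/\sqrt2$. Hence $\|z\|_2\le\sqrt2R$.

Put $E=\tilde G-G$ and $\zeta=\sqrt k\|\tilde D-D\|_{1,2}\le1/5$. The operator norm of $E$ is at most $\zeta$, so the least singular value of $\tilde G$ is at least $1/2$. Let $\tilde z$ solve the Lasso with matrix $\tilde G$. Put $f=\tilde z-z$ and
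\[
\tilde v=x-\tilde G\tilde z=v-Ez-\tilde Gf .
\]
The vectors $G^\top v$ and $\tilde G^\top\tilde v$ are subgradients of $\lambda\|\cdot\|_1$ at $z$ and $\tilde z$. Therefore $\langle\tilde G^\top\tilde v-G^\top v,f\rangle\ge0$, which rearranges to
\[
\|\tilde Gf\|_2^2\le\langle v,Ef\rangle-\langle Ez,\tilde Gf\rangle\le(2+\sqrt2)\,\zeta R\,\|\tilde Gf\|_2 .
\]
It follows that $\|f\|_2\le7\zeta R$ and $\|\tilde v-v\|_2\le5\zeta R$. For $j\notin I$, the assumption $7\zeta R\le\cM$ gives
\[
|\langle\tilde d_j,\tilde v\rangle|\le|\langle d_j,v\rangle|+\|\tilde d_j-d_j\|_2\|v\|_2+\|\tilde v-v\|_2\le\lambda-\cM+6\zeta R<\lambda .
\]
Thus $\tilde z$, extended by zeros, solves the Lasso with dictionary $\tilde D$. All solutions have the same residual, so all of them vanish outside $I$. Since $\tilde G$ is injective, the solution is unique. Therefore $\|\varphi_{\tilde D}(x)-\varphi_D(x)\|_2=\|f\|_2\le7\zeta R$.\qed

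\end{document}
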